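# Fixed support positive-definite estimation of nearly singular covariance matrices: a capacity law with applications to portfolio optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sparse covariance estimator can lose positive definiteness only when its error reaches the smallest eigenvalue of the true matrix. The usual guarantees for downstream procedures exclude this regime, and we determine what can be achieved in it. Let the covariance matrix be supported on a given graph $G$ of bounded degree, and let the eigenvalues of its correlation matrix be at least $1/\kappa$. We show that the minimax relative excess variance of a minimum variance portfolio (MVP) estimated from $n$ Gaussian observations is of order $\min\{1,C_G(\kappa)/n\}$, where $C_G(\kappa)$ is an electrical capacity of $G$. The lower bound holds for all $n$, and the upper bound holds once $n$ exceeds $C_G(\kappa)$ by logarithmic factors. In large dimension the capacity is of order $\sqrt\kappa$ for banded matrices, $\kappa/\log\kappa$ for planar lattices, and $\kappa$ for lattices of dimension three or more. The rate is attained by a positive-definite estimator with the prescribed support, which also estimates the variances of all portfolios with small relative error. In contrast, every modification of the banded sample covariance matrix needs $n$ of order at least $\kappa^2$, even in the tridiagonal model.

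**Keywords** Capacity · Condition number · Covariance graph · Minimax rate · Minimum variance portfolio · Positive definiteness

## 1 Introduction

Portfolio optimization and many other multivariate procedures require a positive-definite (PD) estimate of a $p\times p$ covariance matrix $\Sigma$. Banding, tapering and thresholding estimate a sparse $\Sigma$ at good rates (Bickel and Levina 2008a, b; Cai et al. 2010; Cai and Zhou 2012), but their output may be indefinite. Rothman (2012) and Xue et al. (2012) enforce definiteness within a penalized program. The fixed support positive-definite (FSPD) method of Choi et al. (2019) instead shrinks an initial estimator toward a multiple of the identity. Cho et al. (2021) extend it to the matrix $\ell_\infty$ norm and bound the error of the resulting MVP.

Their portfolio bound, however, does not cover the situation that calls for a modification. Suppose that $\Sigma$ has unit diagonal and smallest eigenvalue $1/\kappa$. Their assumption (A2) forces the initial error to be $o(\kappa^{-2})$, which at the thresholding rate means $n\gg\kappa^4\log p$. Spectral norm bounds reduce this to $n\gg\kappa^2\log p$. Under either condition the initial estimator is already PD with probability tending to one. This leaves open whether a sparse PD estimator can give a good portfolio with fewer observations, and how many are needed.

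In this paper, we answer this question, up to logarithmic terms, for every support of bounded degree. We use the losses

$$
\rho(\widehat\Sigma,\Sigma)=\|\Sigma^{-1/2}(\widehat\Sigma-\Sigma)\Sigma^{-1/2}\|_2,
\qquad
R(\widehat w,\Sigma)=\frac{\widehat w^\top\Sigma\widehat w}{w^\top\Sigma w}-1 ,
$$

where $w=\Sigma^{-1}\mathbf 1/\mathbf 1^\top\Sigma^{-1}\mathbf 1$ is the MVP and $\mathbf 1^\top\widehat w=1$. The first is the largest relative error in the variance of a linear combination. The second, the regret, is the relative excess variance of $\widehat w$.

We prove that both are governed by a capacity $C_G(\kappa)$ of the support graph. For large $p$, and apart from additive polylogarithmic terms, the sample sizes needed for a small loss are as follows.

| Support | Procedure | Order of sample size |
|---|---|---|
| Any graph $G$ of bounded degree | Optimal | $C_G(\kappa)$, within a factor $\log\kappa$ |
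| Band | Optimal | $\sqrt\kappa$ |
| Two-dimensional lattice | Optimal | $\kappa/\log\kappa$ |
| Lattice of dimension at least three | Optimal | $\kappa$ |
| Tridiagonal | Best modification of the banding estimator | $\kappa^2$ |

The gain over the last row comes from sample covariances whose population values are known to be zero. They are correlated with the errors on the support, so discarding them loses information that no later modification can restore.

The closest earlier work concerns likelihood methods. Anderson (1973) proves the efficiency of weighted least squares for linear covariance structures in fixed dimension, and Chaudhuri et al. (2007) compute the maximum likelihood estimator under prescribed zeros. Zwiernik et al. (2017) analyze the likelihood for $n>p$, and observe numerically that it outperforms ordinary least squares near singularity. For $n<p$, the bounds of Levina and Vershynin (2012) and Bien (2019) concern absolute error. Donoho and Ghorbani (2018) study a relative loss in the spiked model. To our knowledge, the optimal dependence on $\kappa$ was unknown even for tridiagonal matrices.

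Section 2 defines the estimator and the capacity. Section 3 bounds the relative error and evaluates the capacity of lattices. Section 4 gives the minimax regret of the MVP and the $\kappa^2$ barrier. Section 5 concludes.

## 2 FSPD with a weighted norm (W-FSPD)

### 2.1 Distance minimization

We observe $n$ independent $N(0,\Sigma)$ vectors, and sample covariance matrices are uncentered. Let $G$ be a graph on $\{1,\dots,p\}$ with all degrees between $1$ and $d$. We write $i\sim j$ for adjacency and $N[i]=\{i\}\cup\{j:j\sim i\}$. The positive constants $K$ and $c$ depend only on $d$ and may change from line to line. We put $\langle A,B\rangle=\operatorname{tr}(A^\top B)$ and $\|A\|_F^2=\langle A,A\rangle$.

Let $\mathcal S_G$ be the space of symmetric matrices whose off-diagonal entries vanish outside the edges of $G$. For $\kappa\ge2$, the parameter space is

$$
\mathcal U_G(\kappa)=\{\Sigma\in\mathcal S_G:\ \Sigma\succeq\kappa^{-1}\operatorname{diag}(\Sigma)\succ0\}.
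$$

Two elementary facts will be used. If $A\in\mathcal S_G$ is PD, then $2|A_{ij}x_ix_j|\le A_{ii}x_i^2+A_{jj}x_j^2$ gives

$$
\sum_{i\ne j}|A_{ij}x_ix_j|\le d\,x^\top\operatorname{diag}(A)x. \tag{1}
$$

Also,

$$
A\in\mathcal U_G(\kappa),\quad W\in\mathcal S_G,\quad A/2\preceq W\preceq3A
\quad\Longrightarrow\quad W\in\mathcal U_G(6\kappa). \tag{2}
$$

For a sample covariance matrix $S$ and a PD weight $W$, define

$$
\Psi_W(S)=\operatorname*{argmin}_{A\in\mathcal S_G}\|W^{-1/2}(A-S)W^{-1/2}\|_F . \tag{3}
$$

This is the scoring step of Anderson (1973). It solves the linear equations $[W^{-1}(A-S)W^{-1}]_{ij}=0$ for $j\in N[i]$. When $W=I$, it simply sets the entries of $S$ outside the support to zero.

### 2.2 The capacity of the support

For a probability vector $\nu$ on the vertices and $\kappa\ge1$, let

$$
\mathcal E_\nu(\varphi)=\sum_i\nu_i\Big\{\varphi_i^2+\kappa\sum_{j\sim i}(\varphi_i-\varphi_j)^2\Big\},
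\qquad
\operatorname{cap}_\nu(l)=\min_{\varphi:\,\varphi_l=1}\mathcal E_\nu(\varphi).
$$

Give the edge $ij$ conductance $\kappa(\nu_i+\nu_j)$, and join each vertex $i$ to the ground with conductance $\nu_i$. Then $\operatorname{cap}_\nu(l)$ is the effective conductance from $l$ to the ground (see Lyons and Peres 2016). We define

$$
C(\kappa)=C_G(\kappa)=\max_\nu\sum_{l=1}^p\operatorname{cap}_\nu(l).
$$

This quantity is at least $1$, is nondecreasing in $\kappa$ and in the edge set, and satisfies $C(a\kappa)\le aC(\kappa)$ for $a\ge1$. It is the value of a convex program.

**Lemma 1** *We have*

$$
C(\kappa)=\min_{f_1,\dots,f_p}\ \max_i\Big\{\|f_i\|_2^2+\kappa\sum_{j\sim i}\|f_i-f_j\|_2^2\Big\}, \tag{4}
$$

*where $f_i\in[0,1]^p$ and $f_i(i)=1$. In particular, $C(\kappa)\le\min\{p,1+2d\kappa\}$. If $G$ is connected, then $C(\kappa)\ge\min\{p,\sqrt\kappa\}/4$.*

*Proof* Truncating $\varphi$ to $[0,1]$ does not increase its energy. Write $f_i(l)$ for the value at $i$ of the test function for $\operatorname{cap}_\nu(l)$. Then $\sum_l\operatorname{cap}_\nu(l)$ is the minimum over $f$ of the $\nu$-average of the braces in (4). This average is linear in $\nu$ and convex in $f$, so the minimax theorem gives (4). The choices $f_i=\mathbf 1$ and $f_i=e_i$ give the upper bounds.

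For the lower bound, take $\nu$ uniform and let $\varphi_l=1$. If $\varphi\ge1/2$ on the ball of radius $\sqrt\kappa$ about $l$, then $p\,\mathcal E_\nu(\varphi)\ge\min\{p,\sqrt\kappa\}/4$. Otherwise $\varphi$ drops by $1/2$ along a path of length at most $\sqrt\kappa$, and the Cauchy–Schwarz inequality gives $p\,\mathcal E_\nu(\varphi)\ge\sqrt\kappa/2$. □

### 2.3 The choice of W

The ideal weight is $\Sigma$ itself. We approach it by starting from a large diagonal shift and halving the shift after each fit. This device comes from spectral sparsification (Li et al. 2013; Kapralov et al. 2017). Kamath et al. (2019) use a related recursive preconditioning for private covariance estimation.

Put $J=\lceil\log_2\{4(d+1)\kappa\}\rceil$ and

$$
N_j=C(2^j)+\log^3(np),\qquad N=\sum_{j=0}^JN_j .
$$

Split the data into batches of sizes $m_j=\lfloor nN_j/(2N)\rfloor$ for $0\le j\le J$, and a last batch containing the remaining observations, of which there are at least $n/2$. Denote their sample covariance matrices by $S_0,\dots,S_{J+1}$. Set

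$$
W_0=D=2(d+1)\operatorname{diag}(S_0),\qquad
W_j=\Psi_{W_{j-1}}(S_j)+2^{-j}D\quad(1\le j\le J).
$$

The W-FSPD estimator is

$$
\widetilde\Sigma=\Psi_{W_J}(S_{J+1}).
$$

If any of these matrices is not PD, we stop and return $I$. Thus $\widetilde\Sigma$ is always PD and belongs to $\mathcal S_G$. Given the batch sizes, it is computed by solving $J+1$ linear systems.

## 3 Statistical properties of the W-FSPD estimator

We make the following assumption, where $K_0$ is a sufficiently large constant depending only on $d$.

**(B)** $n\ge K_0N$.

It holds whenever $n\ge K\{C(\kappa)+\log^3(np)\}\log\kappa$.

### 3.1 Relative error

Write $\mathcal M_W=W^{-1/2}\mathcal S_GW^{-1/2}$. The next lemma is the main step of the upper bound. It shows that the capacity controls noise in $\mathcal M_W$, whatever the signs and sizes of the entries of $W$.

**Lemma 2** *Let $W\in\mathcal U_G(\kappa)$. Let $Y$ be a random element of $\mathcal M_W$ with $\mathbb E\langle M,Y\rangle^2\le\|M\|_F^2$ for every matrix $M$. Then*

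$$
\|\mathbb EY^2\|_2\le(8+9d)\,C(\kappa).
$$

*Proof* Write $C=C(\kappa)$, let $(f_i)$ attain (4), and put $h_i=\max_{k\in N[i]}f_k$ coordinatewise. Then $h_i=1$ on $N[i]$, and

$$
\|h_i-f_i\|_2^2\le\sum_{k\sim i}\|f_k-f_i\|_2^2\le C/\kappa .
$$

Consequently,

$$
\|h_i\|_2^2\le4C,\qquad\|h_i-h_j\|_2^2\le9C/\kappa\quad(i\sim j). \tag{5}
$$

We next turn these vectors into matrices. For a vertex set $A$, let $Q_A$ be the orthogonal projection onto $\operatorname{span}\{W^{-1/2}e_l:l\in A\}$. Since $Q_A$ and $Q_B$ both dominate $Q_{A\cap B}$, we have $\langle Q_A,Q_B\rangle\ge|A\cap B|$, with equality for nested sets. Define

$$
F_i=\int_0^1Q_{\{l:\,h_i(l)>t\}}\,dt .
$$

Integration gives $\langle F_i,F_j\rangle\ge h_i^\top h_j$, with equality when $i=j$. Hence

$$
\|F_i\|_F=\|h_i\|_2,\qquad\|F_i-F_j\|_F\le\|h_i-h_j\|_2 . \tag{6}
$$

Fix a unit vector $u$ and let $x=W^{-1/2}u$, so that $x^\top Wx=1$. Write $Y=W^{-1/2}\Delta W^{-1/2}$ with $\Delta\in\mathcal S_G$. The vector $YW^{1/2}e_i=W^{-1/2}\Delta e_i$ lies in the range of $Q_{N[i]}$, so $F_i$ leaves it fixed. Therefore

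$$
Yu=\sum_ix_iF_iYW^{1/2}e_i .
$$

Applying the variance assumption to each coordinate yields

$$
\mathbb E\|Yu\|_2^2\le\sum_k\Big\|\sum_ix_iF_ie_ke_i^\top W^{1/2}\Big\|_F^2
=\sum_{i,j}x_ix_jW_{ij}\langle F_i,F_j\rangle . \tag{7}
$$

Let $a_i=(8C-\|h_i\|_2^2)^{1/2}$, and regard $\xi_i=(F_i,a_i)$ as a Euclidean vector, of squared length $8C$. The map $t\mapsto(8C-t^2)^{1/2}$ is $1$-Lipschitz on $[0,2\sqrt C]$. Thus (5) and (6) give $\|\xi_i-\xi_j\|^2\le18C/\kappa$ for $i\sim j$. Adding the nonnegative quantity $\sum_{i,j}x_ix_jW_{ij}a_ia_j$ to (7), we obtain

$$
\begin{aligned}
\mathbb E\|Yu\|_2^2
&\le\sum_{i,j}x_ix_jW_{ij}\Big(8C-\tfrac12\|\xi_i-\xi_j\|^2\Big)\\
&\le8C+\frac{9C}{\kappa}\,d\,x^\top\operatorname{diag}(W)x\ \le\ (8+9d)C,
\end{aligned}
$$

where the second inequality uses (1). □

To pass to the spectral norm, we use two known results. Their constants are universal.

**Theorem A** (Bandeira et al. 2023, Eq. (1.11)) *Let $\Gamma$ be a centered Gaussian symmetric $p\times p$ matrix, $p\ge2$, with $\mathbb E\langle M,\Gamma\rangle^2\le\|M\|_F^2$ for all $M$. Then $\mathbb E\|\Gamma\|_2\le K(\|\mathbb E\Gamma^2\|_2^{1/2}+\log^{3/2}p)$.*

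For a metric space $(T,\delta)$, let $\gamma_\alpha(T,\delta)=\inf\sup_{M\in T}\sum_{k\ge0}2^{k/\alpha}\delta(M,T_k)$. The infimum is over subsets of $T$ with $|T_0|=1$ and $|T_k|\le2^{2^k}$.

**Theorem B** (Dirksen 2015, Theorem 3.5) *Suppose that a separable process $(Z_M)_{M\in T}$ satisfies, for two metrics $\delta_1,\delta_2$ and all $t>0$,*

$$
\Pr\{|Z_M-Z_{M'}|>\sqrt t\,\delta_2(M,M')+t\,\delta_1(M,M')\}\le2e^{-t}.
$$

*Then, for $M_0\in T$ and $t\ge1$, with probability at least $1-e^{-t}$,*

$$
\sup_M|Z_M-Z_{M_0}|\le K\{\gamma_2(T,\delta_2)+\gamma_1(T,\delta_1)+\sqrt t\operatorname{diam}_{\delta_2}T+t\operatorname{diam}_{\delta_1}T\}.
$$

**Lemma 3** *Let $W\in\mathcal U_G(\kappa)$ be fixed, and let $\Sigma\in\mathcal S_G$ satisfy $0\prec\Sigma\preceq2W$. Let $S$ be based on $m$ observations, and put $Y=W^{-1/2}\{\Psi_W(S)-\Sigma\}W^{-1/2}$. Then*

$$
\|\mathbb EY^2\|_2\le KC(\kappa)/m. \tag{8}
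$$

*Moreover, for $t\ge1$, with probability at least $1-e^{-t}$,*

$$
\min\{1,\|Y\|_2^2\}\le K\{C(\kappa)+\log^3p+t\}/m. \tag{9}
$$

*Proof* Let $P$ be the orthogonal projection onto $\mathcal M_W$. By (3), $Y=P\{W^{-1/2}(S-\Sigma)W^{-1/2}\}$. The matrix $B=W^{-1/2}\Sigma W^{-1/2}$ has norm at most $2$, so

$$
\mathbb E\langle M,Y\rangle^2=\frac2m\|B^{1/2}P(M)B^{1/2}\|_F^2\le\frac8m\|M\|_F^2 .
$$

Lemma 2 now gives (8).

Let $\Gamma$ be a standard Gaussian element of $\mathcal M_W$, and put $g=\mathbb E\|\Gamma\|_2$. Lemma 2 and Theorem A give $g^2\le K\{C(\kappa)+\log^3p\}$. The set $T=\{P(uu^\top):\|u\|_2=1\}\cup\{0\}$ lies in the Frobenius unit ball, and $\|A\|_2=\sup_{M\in T}|\langle M,A\rangle|$ for $A\in\mathcal M_W$. We bound its chaining functionals by a standard argument for Gaussian chaos (see Talagrand 2014).

The majorizing measure theorem (Talagrand 2014, Theorem 2.4.1) provides partitions of $T$ into at most $2^{2^k}$ cells, $k\ge0$, such that

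$$
\sup_{M\in T}\sum_k2^{k/2}\Delta_k(M)\le K\,\mathbb E\sup_{M\in T}\langle M,\Gamma\rangle\le Kg .
$$

Here $\Delta_k(M)$ is the Frobenius diameter of the level $k$ cell containing $M$. In particular, $\gamma_2(T,\|\cdot\|_F)\le Kg$.

By the dual Sudakov inequality (Ledoux and Talagrand 1991, Sect. 3.3), the Frobenius unit ball of $\mathcal M_W$ is covered by at most $\exp(Kg^2/\epsilon^2)$ spectral norm balls of radius $\epsilon$. Each level $k$ cell can therefore be cut into at most $2^{2^k}$ pieces of spectral diameter at most $Kg2^{-k/2}\Delta_k$. Form $T_{k+1}$ by choosing one point from each piece, and let $T_0=\{0\}$. This shows that $\gamma_1(T,\|\cdot\|_2)\le1+Kg^2$.

For $M\in\mathcal M_W$, Bernstein's inequality for Gaussian quadratic forms gives

$$
\Pr\{|\langle M,Y\rangle|>4\|M\|_F\sqrt{t/m}+4\|M\|_2\,t/m\}\le2e^{-t}.
$$

By Theorem B, $\|Y\|_2\le K(z+z^2)$ with probability at least $1-e^{-t}$, where $z^2=(g^2+t)/m$. This implies (9). □

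**Theorem 1** *Under* **(B)**, *for every $\Sigma\in\mathcal U_G(\kappa)$, we have $\Pr\{\rho(\widetilde\Sigma,\Sigma)\le1/2\}\ge1-2/n$ and*

$$
\mathbb E\min\{1,\rho^2(\widetilde\Sigma,\Sigma)\}\le K\,\frac{C_G(\kappa)+\log^3p}{n}.
$$

*Proof* Assumption (B) gives $m_j\ge K_0N_j/4$. By chi-square tail bounds, with probability at least $1-n^{-2}$ all diagonal entries of $S_0$ are within a factor $2$ of their expectations. Then (1) gives

$$
\Sigma\preceq(d+1)\operatorname{diag}(\Sigma)\preceq D\preceq4(d+1)\kappa\Sigma\preceq2^J\Sigma .
$$

Put $\Sigma_j=\Sigma+2^{-j}D$. Since $\Sigma_j\succeq2^{-j}D$ and $\operatorname{diag}(\Sigma_j)\preceq2D$, we have $\Sigma_j\in\mathcal U_G(2^{j+1})$. We prove by induction that, with high probability,

$$
\Sigma_j/2\preceq W_j\preceq3\Sigma_j/2. \tag{10}
$$

For $j=0$ this follows from $\Sigma\preceq D$. Suppose that it holds for $j-1$. As $\Sigma_j\preceq\Sigma_{j-1}\preceq2\Sigma_j$, we get $\Sigma_j/2\preceq W_{j-1}\preceq3\Sigma_j$. Hence $\Sigma\preceq2W_{j-1}$, and $W_{j-1}\in\mathcal U_G(12\cdot2^j)$ by (2).

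Condition on the earlier batches and apply (9) with $t=2\log n$. For large $K_0$, it gives $\|Y\|_2\le1/6$ with probability at least $1-n^{-2}$. In that case

$$
\pm(W_j-\Sigma_j)=\pm\{\Psi_{W_{j-1}}(S_j)-\Sigma\}\preceq W_{j-1}/6\preceq\Sigma_j/2,
$$

which is (10).

Since $J+1\le n$ and $\Sigma\preceq\Sigma_J\preceq2\Sigma$, there is an event $\mathcal A$ of probability at least $1-1/n$, independent of the last batch, on which

$$
\Sigma/2\preceq W_J\preceq3\Sigma,\qquad W_J\in\mathcal U_G(6\kappa). \tag{11}
$$

On $\mathcal A$, apply Lemma 3 to the last batch. The relative error of $\Psi_{W_J}(S_{J+1})$ is at most $3\|Y\|_2$. With conditional probability at least $1-n^{-2}$ this is at most $1/2$, and the fit is then PD and equals $\widetilde\Sigma$. Integrating (9) over $t$ and adding the failure probability $2/n$ completes the proof. □

If $G$ is unknown but all nonzero correlations exceed $K\sqrt{\log(np)/n}$ in absolute value, thresholding the sample correlations of half of the data recovers the support with probability at least $1-1/n$. Applying W-FSPD to the other half then gives the same upper bounds, whose proofs allow isolated vertices. In this way the method refits the support selected by an initial thresholding estimator.

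### 3.2 Bands and lattices

The $k$-dimensional lattice of range $r$ has vertex set $\{1,\dots,L\}^k$, with $i\sim j$ when $0<\|i-j\|_1\le r$. Here $p=L^k$, and constants may depend on $k$ and $r$. The case $k=1$ gives the matrices of bandwidth $r$. Put

$$
H_1(\kappa)=\sqrt\kappa,\qquad H_2(\kappa)=\kappa/\log\kappa,\qquad H_k(\kappa)=\kappa\quad(k\ge3).
$$

**Proposition 1** *For these lattices and $\kappa\ge2$, we have $C_G(\kappa)\asymp\min\{p,H_k(\kappa)\}$.*

*Proof* Lemma 1 gives the upper bound $p$, and the upper bound for $k\ge3$. For $k=1$, use $f_i(l)=(1-|i-l|/\sqrt\kappa)_+$ in (4). For $k=2$, use

$$
f_i(l)=\Big(1-\frac{\log(1+\|i-l\|_1)}{\log(1+\kappa^{1/4})}\Big)_+ .
$$

Then $\|f_i\|_2^2\le K\sqrt\kappa$, and for $i\sim j$,

$$
\|f_i-f_j\|_2^2\le\frac K{\log^2\kappa}\sum_{0\le s\le\kappa^{1/4}+r}\frac1{1+s}\le\frac K{\log\kappa}.
$$

For the lower bound, take $\nu$ uniform and let $\Lambda$ be the nearest-neighbor Laplacian. Then $\operatorname{cap}_\nu(l)\ge1/\{p[(I+2\kappa\Lambda)^{-1}]_{ll}\}$, so $C(\kappa)\ge p/\operatorname{tr}(I+2\kappa\Lambda)^{-1}$ by the Cauchy–Schwarz inequality. The eigenvalues of $\Lambda$ are

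$$
\sum_{a=1}^k4\sin^2\frac{\pi m_a}{2L}\ \ge\ \frac{4\|m\|_\infty^2}{L^2},\qquad m\in\{0,\dots,L-1\}^k .
$$

Hence

$$
\frac1{C(\kappa)}\le\frac1p+\frac K{L^k}\sum_{s=1}^L\frac{s^{k-1}}{1+\kappa s^2/L^2}\le\frac1p+\frac K{H_k(\kappa)},
$$

where the last step follows by splitting the sum at $s=L/\sqrt\kappa$. □

The three cases reflect the recurrence or transience of random walk. Indeed, on a vertex-transitive graph with Laplacian $\Lambda$, concavity shows that the uniform $\nu$ is optimal. Then $1/C(\kappa)=[(I+2\kappa\Lambda)^{-1}]_{11}$ is the probability that the continuous-time walk is at its starting point at an independent exponential time of mean $2\kappa$.

For bands, assumption (B) and the extra logarithms can be removed by a closed-form estimator. It tapers at lag $\sqrt\kappa$, although the true entries vanish beyond lag $r$. The proof combines the block representation of a taper (Cai et al. 2010) with the idea of IMS localization (Cycon et al. 1987).

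**Proposition 2** *Let $G$ be the band of width $r$. Put $\ell=\max\{r,\lceil\sqrt\kappa\rceil\}$, and let $\psi(i)\propto(1-|i|/\ell)_+$ have unit Euclidean norm on $\mathbb Z$. Put $T_{ij}=\sum_{a\in\mathbb Z}\psi(i-a)\psi(j-a)$. Let $\widehat\Sigma_{ij}=S_{ij}$ for $|i-j|\le r$, and $\widehat\Sigma_{ij}=T_{ij}S_{ij}$ otherwise. Then, for all $n$ and all $\Sigma\in\mathcal U_G(\kappa)$,*

$$
\mathbb E\min\{1,\rho^2(\widehat\Sigma,\Sigma)\}\le K\,\frac{\min\{p,\sqrt\kappa\}+\log p}{n}.
$$

*Proof* Let $\eta$ be the largest value of $\rho(S_{AA},\Sigma_{AA})$ over intervals $A$ of at most $2\ell$ indices. The singular value bounds for Gaussian matrices (Davidson and Szarek 2001, Theorem II.13) and a union bound give $\mathbb E\min\{1,\eta^2\}\le K(\min\{p,\ell\}+\log p)/n$.

Let $U_{ij}=(1-T_{ij})1\{|i-j|\le r\}$, and denote the entrywise product by $\circ$. Then $\widehat\Sigma=(T+U)\circ S$ and $\Sigma=(T+U)\circ\Sigma$. We have

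$$
0\le1-T_{ij}=\tfrac12\sum_a\{\psi(i-a)-\psi(j-a)\}^2\le\frac{3(i-j)^2}{2\ell^2}.
$$

If $x^\top\Sigma x=1$, it follows that

$$
\sum_{i,j}U_{ij}|x_ix_j|\sqrt{\Sigma_{ii}\Sigma_{jj}}\le K\kappa^{-1}x^\top\operatorname{diag}(\Sigma)x\le K .
$$

Therefore $|x^\top\{U\circ(S-\Sigma)\}x|\le K\eta$ and $x^\top(T\circ\Sigma)x\le K$. The vectors $x^a=(\psi(i-a)x_i)_i$ are supported on intervals of at most $2\ell$ indices, so

$$
|x^\top\{T\circ(S-\Sigma)\}x|=\Big|\sum_a(x^a)^\top(S-\Sigma)x^a\Big|\le\eta\,x^\top(T\circ\Sigma)x\le K\eta .
$$

Thus $\rho(\widehat\Sigma,\Sigma)\le K\eta$. □

## 4 Application to MVP

### 4.1 MVP allocation

Let $\widetilde w=\widetilde\Sigma^{-1}\mathbf 1/\mathbf 1^\top\widetilde\Sigma^{-1}\mathbf 1$. The following is our main result. The infimum is over all portfolio rules based on the full sample.

**Theorem 2** *For every graph $G$ with degrees between $1$ and $d$, every $\kappa\ge2$ and every $n\ge1$,*

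$$
\inf_{\widehat w}\sup_{\Sigma\in\mathcal U_G(\kappa)}\mathbb E\min\{1,R(\widehat w,\Sigma)\}\ge c\min\Big\{1,\frac{C_G(\kappa)}n\Big\}. \tag{12}
$$

*Under* **(B)**,

$$
\sup_{\Sigma\in\mathcal U_G(\kappa)}\mathbb E\min\{1,R(\widetilde w,\Sigma)\}\le K\,\frac{C_G(\kappa)}n. \tag{13}
$$

*Proof* We first prove (13). Let $A$ be symmetric, put $E=\Sigma^{-1/2}(A-\Sigma)\Sigma^{-1/2}$, and suppose that $\|E\|_2\le1/2$. Let $w_A$ be the MVP of $A$, and put $z=w_A-w$. The vectors $Aw_A$ and $\Sigma w$ are multiples of $\mathbf 1$, and $\mathbf 1^\top z=0$. Hence $R(w_A,\Sigma)=z^\top\Sigma z/w^\top\Sigma w$, and

$$
\tfrac12z^\top\Sigma z\le z^\top Az=-z^\top(A-\Sigma)w .
$$

With $u=\Sigma^{1/2}w/\|\Sigma^{1/2}w\|_2$, the Cauchy–Schwarz inequality gives

$$
R(w_A,\Sigma)\le4\|Eu\|_2^2. \tag{14}
$$

Take $A=\Psi_{W_J}(S_{J+1})$ and work on the event $\mathcal A$ of (11). Then $E=OYO^\top$, where $Y$ is as in Lemma 3 and $O=\Sigma^{-1/2}W_J^{1/2}$ satisfies $\|O\|_2^2\le3$. By (8), the expectation of $\|Eu\|_2^2$ given the earlier batches is at most $KC(\kappa)/n$. The probability that $\mathcal A$ fails or that $\|E\|_2>1/2$ is at most $2/n$. This proves (13).

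We prove (12) by Assouad's method, in four steps.

*Step 1: a family with explicit portfolios.* Write $C=C(\kappa)$, let $\nu$ attain the maximum in its definition, and put

$$
q_i=\operatorname{cap}_\nu(i),\qquad \omega_{ij}=\nu_i+\nu_j,\qquad \omega_i=\sum_{j\sim i}\omega_{ij},\qquad
a_i=\sum_{k\in N[i]}\nu_k+\frac{q_i}C+\frac1p .
$$

Then $\sum_iq_i=C$, $\ 3\le\sum_ia_i\le d+3$, and $\nu_i\le\omega_i\le da_i$. Also,

$$
q_i\le\mathcal E_\nu(e_i)=\nu_i+\kappa\omega_i\le2\kappa\omega_i. \tag{15}
$$

Let $\Lambda$ be the Laplacian of $G$ with edge weights $\kappa\omega_{ij}/(6d)$. Put $\eta=10^{-4}$ and $\delta_i=\{\eta q_i/(n\kappa\omega_i)\}^{1/2}$, with $\delta_i=0$ if $q_i=0$. By (15), $\delta_i\le1/2$. For $\theta\in\{-1,1\}^p$, define

$$
b_i=\frac{a_i}{1+\delta_i\theta_i},\qquad B=\operatorname{diag}(b),\qquad M=B+\Lambda,\qquad\Sigma_\theta=B^{-1}MB^{-1}.
$$

We have $2a_i/3\le b_i\le2a_i$, and so $M_{ii}\le b_i+\kappa a_i/6\le\kappa b_i$. Since $M\succeq B$, it follows that $\Sigma_\theta\in\mathcal U_G(\kappa)$.

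As $\Lambda\mathbf 1=0$, we have $\Sigma_\theta b=\mathbf 1$. The MVP is therefore $b/\beta$, with variance $1/\beta$, where $\beta=\sum_ib_i\in[2,2d+6]$. For any portfolio $\widehat w$, put $y=B^{-1}\widehat w$. Using $\sum_ib_iy_i=1$, we find

$$
R(\widehat w,\Sigma_\theta)=\beta\sum_i\ell_i(\theta),\qquad
\ell_i(\theta)=b_i\Big(y_i-\frac1\beta\Big)^2+\frac\kappa{12d}\sum_{j\sim i}\omega_{ij}(y_i-y_j)^2. \tag{16}
$$

*Step 2: separation.* Let $\theta'$ differ from $\theta$ only in coordinate $i$, and mark the corresponding quantities with primes. Note that $y_j'=y_j$ for $j\ne i$.

If $y_i\le1/(2\beta)$, then $\ell_i(\theta)\ge b_i/(4\beta^2)\ge cq_i/C$. Otherwise $|y_i-y_i'|=2\delta_iy_i/(1+\delta_i\theta_i)\ge2\delta_i/(3\beta)$, and

$$
\ell_i(\theta)+\ell_i(\theta')\ge\frac{\kappa\omega_i}{24d}(y_i-y_i')^2\ge\frac{cq_i}n .
$$

Thus, for every $\widehat w$,

$$
\max\{\ell_i(\theta),\ell_i(\theta')\}\ge\mu_i:=\frac{cq_i}{\max\{n,C\}}, \tag{17}
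$$

where we take $c\le1$, so that $\sum_i\mu_i\le1$.

*Step 3: closeness.* Suppose that $q_i>0$, since otherwise the two distributions coincide. Multiplying the observations by $B$ turns $\Sigma_\theta$ into $M$ and $\Sigma_{\theta'}$ into $VM'V$. Here $V=I+te_ie_i^\top$ and $t=b_i/b_i'-1$, so $|t|\le4\delta_i$. Direct expansion gives

$$
VM'V-M=t(e_ie_i^\top M+Me_ie_i^\top)+\{t^2M_{ii}-t(1+t)b_i\}e_ie_i^\top. \tag{18}
$$

For every $\varphi$ we have $\varphi^\top M\varphi\ge\mathcal E_\nu(\varphi)/(6d)$. Minimizing subject to $\varphi_i=1$ gives $(M^{-1})_{ii}\le6d/q_i$. Moreover, $b_i(M^{-1})_{ii}\le1$ because $M\succeq B$. Together with (15), these bounds yield

$$
1\le\chi:=M_{ii}(M^{-1})_{ii}\le1+\frac{\kappa\omega_i}{q_i}\le\frac{3\kappa\omega_i}{q_i}.
$$

Hence $t^2\chi\le48\eta/n$. By (18), the matrix $Z=M^{-1/2}(VM'V-M)M^{-1/2}$ satisfies

$$
\|Z\|_F\le2|t|\sqrt\chi+t^2\chi+|t|(1+|t|)\le5\sqrt{48\eta/n}\le\tfrac12 .
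$$

The Kullback–Leibler divergence between the two samples is

$$
\frac n2\{\operatorname{tr}Z-\log\det(I+Z)\}\le\frac n2\|Z\|_F^2\le600\eta .
$$

By Pinsker's inequality, their total variation distance is at most $1/2$.

*Step 4: averaging.* By (17) and Step 3,

$$
\Pr\nolimits_\theta\{\ell_i(\theta)\ge\mu_i\}+\Pr\nolimits_{\theta'}\{\ell_i(\theta')\ge\mu_i\}\ge\tfrac12 .
$$

By (16) and $\sum_i\mu_i\le1$, we have $\min\{1,R(\widehat w,\Sigma_\theta)\}\ge\sum_i\mu_i1\{\ell_i(\theta)\ge\mu_i\}$. The risk averaged over $\theta$ is therefore at least $\sum_i\mu_i/4$, which proves (12). □

All optimal portfolios in this construction have positive weights. The lower bound therefore persists even if the investor knows that the MVP has no short positions.

**Corollary 1** *In the setting of Theorem 2, for all $n$,*

$$
\inf_{\widehat\Sigma}\sup_{\Sigma\in\mathcal U_G(\kappa)}\mathbb E\min\{1,\rho^2(\widehat\Sigma,\Sigma)\}\ge c\min\Big\{1,\frac{C_G(\kappa)+\log p}n\Big\}.
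$$

*Thus the rate in Theorem 1 is optimal whenever $C_G(\kappa)\ge\log^3p$. For bands, the minimax risk is of order $\min\{1,(\min\{p,\sqrt\kappa\}+\log p)/n\}$ for all $n$, $p$ and $\kappa$.*

*Proof* Given a symmetric estimator, use its MVP when it is PD and equal weights otherwise. By (14), $\min\{1,R\}\le4\min\{1,\rho^2\}$, so (12) gives the capacity term.

The term $\log p$ follows from a standard argument (Cai et al. 2010). Let $\tau^2=\min\{1/2,(\log p)/n\}$. The chi-square divergence of the uniform mixture of the sample laws under $I+\tau e_ie_i^\top$ from the law under $I$ is $\{(1-\tau^2)^{-n/2}-1\}/p\le1$. The total variation distance is thus at most $1/2$. Since $\rho(\widehat\Sigma,I)<\tau/2$ implies $\rho(\widehat\Sigma,I+\tau e_ie_i^\top)\ge\tau/4$ for all $i$, the risk is at least $c\tau^2$.

The statement on bands follows from Propositions 1 and 2. □

**Corollary 2** *Let $G$ be a $k$-dimensional lattice with $p\ge H_k(\kappa)$. If $n\ge K_1\log\kappa\,\log^3(np)$ for a sufficiently large $K_1=K_1(k,r)$, then*

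$$
\inf_{\widehat w}\sup_{\Sigma\in\mathcal U_G(\kappa)}\mathbb E\min\{1,R(\widehat w,\Sigma)\}\asymp\min\Big\{1,\frac{H_k(\kappa)}n\Big\}.
$$

*Proof* The lower bound follows from (12) and Proposition 1. The latter also gives $N\le K\{H_k(\kappa)+\log\kappa\,\log^3(np)\}$. Hence (B) holds when $n/H_k(\kappa)$ exceeds a large constant, and (13) applies. Otherwise the trivial upper bound $1$ suffices. □

### 4.2 Banding estimator as an initial estimator

Let $G$ be the path, and let $S_G$ be the tridiagonal part of the sample covariance matrix. By Corollary 2, vanishing regret is possible when $n$ is much larger than $\sqrt\kappa$ and the logarithmic terms. No procedure that starts from $S_G$ achieves this.

**Theorem 3** *Let $n\to\infty$ and $n/\kappa^2\to0$, with $p=p_n\ge14$ arbitrary. If $\widehat w$ depends on the data only through $S_G$, then*

$$
\liminf_{n\to\infty}\sup_{\Sigma\in\mathcal U_G(\kappa)}\Pr\{R(\widehat w,\Sigma)\ge1/9\}\ge1/2 .
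$$

*Proof* Let $\Lambda$ be the Laplacian of the two disjoint paths on the groups $\{1,\dots,7\}$ and $\{8,\dots,14\}$. Put $\epsilon=4/\kappa$ and

$$
\Sigma^+=\{\Lambda+\epsilon(2I_7\oplus I_7)\}\oplus pI_{p-14},\qquad
\Sigma^-=\{\Lambda+\epsilon(I_7\oplus2I_7)\}\oplus pI_{p-14}.
$$

Both matrices belong to $\mathcal U_G(\kappa)$ for large $n$. Using the weights $1/21$ and $2/21$ on the two groups shows that each has minimum variance at most $2\epsilon/21$. On the other hand, $\Sigma^++\Sigma^-\succeq3\epsilon I_{14}\oplus2pI_{p-14}$, so every portfolio satisfies

$$
\widehat w^\top(\Sigma^++\Sigma^-)\widehat w\ge\Big(\frac{14}{3\epsilon}+\frac12\Big)^{-1}.
$$

Hence $\max_\pm R(\widehat w,\Sigma^\pm)\ge1/8-o(1)$, uniformly in $\widehat w$. It remains to show that the total variation distance between the two laws of $S_G$ tends to zero.

Given the first $14$ variables, the law of the remaining entries of $S_G$ depends only on $S_{14,14}$ and is the same in both models. We may therefore assume that $p=14$.

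The quadratic form $Q(\Delta)=\operatorname{tr}(\Lambda\Delta\Lambda\Delta)$ is positive definite on $\mathcal S_G$. Indeed, if $Q(\Delta)=0$, then $y^\top\Delta z=0$ for all $y,z$ in the range of $\Lambda$. Given $i$ and $j$, choose $k$ in the group of $i$ with $|k-j|\ge2$. Then choose $l$ in the group of $j$ with $|l-i|\ge2$ and $|l-k|\ge2$, which excludes at most six indices. We obtain $\Delta_{ij}=(e_i-e_k)^\top\Delta(e_j-e_l)=0$.

Consider the characteristic function of $\sqrt n(S_G-\Sigma^\pm)$ at $\Delta\in\mathcal S_G$. By the central limit theorem it converges to $e^{-Q(\Delta)}$. If $\lambda_a$ are the eigenvalues of $(\Sigma^\pm)^{1/2}\Delta(\Sigma^\pm)^{1/2}$, its modulus is

$$
\prod_a(1+4\lambda_a^2/n)^{-n/4}\le\{1+4Q(\Delta)/n\}^{-n/4},
$$

because $\Sigma^\pm\succeq\Lambda$. The right side decreases in $n$, and it is integrable on the $27$-dimensional space $\mathcal S_G$ when $n\ge56$. By Fourier inversion and Scheffé's lemma, both normalized statistics converge in total variation to the same nondegenerate Gaussian law. Since $\sqrt n(\Sigma^+-\Sigma^-)\to0$, the claim follows. □

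Theorem 3 covers the FSPD and $\ell_\infty$-FSPD modifications of $S_G$, eigenvalue clipping, and the nearest PD matrix in any fixed norm. It also covers thresholding at deterministic levels, whenever the thresholded matrix is tridiagonal with probability tending to one. The exponent $2$ is sharp for this class, since entrywise bounds give $\rho(S_G,\Sigma)=O_P(\kappa\sqrt{(\log p)/n})$ for $n\ge\log p$.

## 5 Conclusion

For a nearly singular sparse covariance matrix, the cost of learning the MVP depends on the geometry of the support, and $C_G(\kappa)$ measures that cost. Among connected supports of bounded degree, bands are the easiest and lattices of dimension at least three are among the hardest. Once $\kappa\ge p^2$, the capacity of every connected support is of order $p$, so knowing the zeros no longer improves on the unstructured rate $p/n$.

Definiteness and a fixed support are compatible with the optimal rate. To attain it, the estimator must in general use the sample covariances outside the support. In the tridiagonal model, doing so reduces the dependence of the sample size on $\kappa$ from $\kappa^2$ to $\sqrt\kappa$.

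Our results assume Gaussian observations and a known or recoverable support, and the dependence of the constants on the degree is not optimized. For general graphs, we do not know whether the logarithmic factors in (B) can be removed, or whether $\log^3p$ in Theorem 1 can be replaced by $\log p$.
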